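# Worst-Case Posterior Error of Gaussian Likelihoods for Uncertain Forward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrating an uncertain parameter out of a forward model generally gives a non-Gaussian likelihood. The uncertainty-aware likelihood (UAL) of Shangguan and Goyal replaces it by a Gaussian through linearization. With $P$ Gaussian parameters $\psi$, Gaussian noise, and a whitened linearization remainder of norm at most $\kappa\|\psi\|^2/2$, its average posterior KL error is at most $P(P+2)\kappa^2/8$. We determine how far any Gaussian likelihood can improve this bound, in the worst case over forward models, priors, and measurement dimensions. The mean and covariance may depend on the signal and be tuned to the true posterior.

Under the same hypothesis, no improvement is possible, even in the constant. If $\kappa$ instead bounds the second derivative in $\psi$ everywhere, then for fixed $P$ and $\kappa\to\infty$ the optimal error is asymptotic to an explicit constant times $\kappa^{2P/(P+4)}$. In this setting we also find the asymptotically optimal error at every growing covariance rank $r$. For $P=2$, the bound $\kappa^2$ falls to $4\kappa^2/r^2$ when $1\ll r\ll\kappa^{2/3}$, and it reaches its floor $3\kappa^{2/3}$ at rank $3\kappa^{2/3}$. The lower bounds come from deblurring one point source in a large field of view.

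## 1 Introduction

Gaussian likelihoods are convenient in reconstruction because their energies and scores reduce to linear algebra. When a blur kernel or a sound speed is uncertain, however, the noiseless measurements of a fixed signal lie on a curved surface. A Gaussian must either follow a tangent plane and miss part of that surface, or spread variance over the additional directions the surface visits.

UAL takes the first option. Shangguan and Goyal (2026) bound its average posterior error by half the mean squared linearization remainder, measured in noise units. For two uncertain parameters, as in their Gaussian deblurring model, a quadratic remainder envelope turns this into $\kappa^2$. Here $\kappa$ is the curvature times the parameter variance, divided by the noise level.

There are three possible sources of slack. A better mean or covariance might replace the linearized one. A higher covariance rank might help. Finally, a poor approximation to the likelihood might still give an accurate posterior, because factors common to all signals cancel in Bayes' rule.

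We account for all three by optimizing the posterior error over Gaussian likelihoods. The main step is an exact limit for a blurred point source as the number of possible positions grows (Proposition 2). In that limit, the best posterior error equals the best likelihood error, with or without a rank constraint.

The consequences depend on the meaning of curvature. If only the remainder envelope is assumed, UAL is exactly minimax among all Gaussian likelihoods (Proposition 3). If the second derivative is bounded everywhere, added covariance directions lower the worst-case error from order $\kappa^2$ to order $\kappa^{2P/(P+4)}$. For fixed $P$, Proposition 4 gives the tradeoff between rank and error, with its leading constant, as both $\kappa$ and the rank grow. There is a critical rank $r_*$ beyond which further directions give no first-order gain. The error that remains is $2r_*/P$ nats.

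## 2 Background and Related Work

**Gaussian treatment of model error.** The approximation-error approach absorbs model discrepancy into Gaussian noise (Kaipio and Somersalo, 2007). Stuart and Teckentrup (2018) and Cvetković et al. (2023) give upper bounds on posterior errors for such approximations. Schneider and Helin (2026) choose a fixed mean shift and covariance by minimizing the averaged posterior divergence used here, and find numerical gains over moment matching. The closest result is that of Shangguan and Goyal (2026, Proposition 2, Corollary 1, and Appendix A.3), whose coupling argument we reuse in Proposition 1. These works analyze particular likelihoods or families. Our lower bounds allow arbitrary signal-dependent means and covariances.

**Mismatched decoding.** A quadratic decoding metric can fail to benefit from non-Gaussian noise (Lapidoth, 1996). Comparison with a second distribution that has the same metric expectation is a standard device in that theory (Merhav et al., 1994; Scarlett et al., 2020). Our point-source model is pulse-position signaling, whose mutual information tends to a divergence from pure noise (cf. Verdú, 1990). We combine these ideas with an estimate that is uniform over the nonconvex class of rank-constrained likelihoods.

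**Spectral bounds and phase retrieval.** The exponent $2P/(P+4)$ is familiar from nonparametric estimation and from log-determinant bounds for Gaussian processes (Seeger et al., 2008). To obtain constants, we use the phase-space method of Berezin (1972) and Li and Yau (1983), followed by water-filling in the spirit of Pinsker (1980). Section 4 uses the known fact that second moments lose Fourier phases under a uniform shift (Perry et al., 2019).

## 3 Method

### 3.1 Forward model and likelihood classes

After whitening the noise and the nuisance parameters, the model is
$$
y=f_x(\psi)+e,\qquad x\sim p_0,\quad \psi\sim\mathcal N(0,I_P),\quad e\sim\mathcal N(0,I_m),
$$
with $x,\psi,e$ independent. Write $J_x=Df_x(0)$ and $R_x(\psi)=f_x(\psi)-f_x(0)-J_x\psi$. For $\kappa>0$ we consider two hypotheses, of which the second implies the first.

**Assumption 1 (Remainder envelope).** $\|R_x(\psi)\|\le\kappa\|\psi\|^2/2$ for all $x,\psi$.

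**Assumption 2 (Bounded curvature).** Each $f_x$ is $C^2$ with curvature at most $\kappa$, meaning $\|\partial_v^2f_x(\psi)\|\le\kappa$ for all $\psi$ and unit vectors $v$.

With curvature $L$, nuisance covariance $cI$, and noise covariance $\sigma^2I$ before whitening, $\kappa=Lc/\sigma$.

Let $\mathcal G_\infty$ contain all likelihoods $g_x=\mathcal N(\bar y(x),S(x))$ with $S(x)\succ0$. For an integer $r$, let $\mathcal G_r$ contain those with an arbitrary mean and
$$
S(x)=\alpha(x)S_0+U(x)U(x)^{\mathsf T},\qquad \alpha(x)\ge1,\quad S_0\succeq I,\quad U(x)\in\mathbb R^{m\times r}.
$$
Scalar inflation and a fixed full covariance $S_0$ therefore do not count toward the rank. UAL is $\mathcal N(f_x(0),I+J_xJ_x^{\mathsf T})$ and belongs to $\mathcal G_P$.

A likelihood $g$ defines the posterior $p_g(x\mid y)\propto p_0(x)g_x(y)$. Its error is
$$
\operatorname{Err}(g):=\mathbb E_y\operatorname{KL}\big(p(\cdot\mid y)\,\|\,p_g(\cdot\mid y)\big)\le\mathbb E_x\operatorname{KL}\big(p(\cdot\mid x)\,\|\,g_x\big).\tag{1}
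$$
The inequality is the KL chain rule.

A *profile* is a nonincreasing function $\lambda:(0,\infty)\to[0,\infty)$. For $0\le r\le\infty$, define
$$
\Phi_r(\lambda)=\tfrac12\int_0^r\log(1+\lambda(u))\,du+\tfrac12\int_r^\infty\lambda(u)\,du .
$$
A matrix $C\succeq0$ with decreasing eigenvalues $\lambda_i$, padded by zeros, has profile $\lambda_C(u)=\lambda_{\lceil u\rceil}$. We write $\Phi_r(C)=\Phi_r(\lambda_C)$.

### 3.2 Covariance augmentation and the point-source model

Our upper bounds add variance along directions occupied by the remainder.

**Proposition 1 (Augmented likelihood).** *Fix $x$, suppose $C_R=\mathbb E[R_xR_x^{\mathsf T}]$ is finite, and let $D\succeq0$. Then $g_x=\mathcal N(f_x(0),I+J_xJ_x^{\mathsf T}+D)$ satisfies*
$$
\operatorname{KL}\big(p(\cdot\mid x)\,\|\,g_x\big)\le\tfrac12\log\det(I+D)+\tfrac12\operatorname{tr}\big[(I+D)^{-1}(C_R-D)\big].
$$

The choice $D=0$ recovers the UAL bound $\frac12\operatorname{tr}C_R$. The choice $D=C_R$ replaces it by $\frac12\log\det(I+C_R)$.

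For lower bounds, fix a response $f:\mathbb R^P\to\mathbb R^d$. In the *point-source model*, $x$ is uniform on $\{1,\dots,M\}$, and the measurement has $M$ blocks
$$
y_j=\mathbf 1_{\{j=x\}}f(\psi)+e_j\in\mathbb R^d .
$$
Let $I_f$ be the mutual information between $\psi$ and $f(\psi)+e_1$.

**Proposition 2 (Exact point-source error).** *For every bounded measurable $f$ and fixed $r\in\{0,1,\dots,\infty\}$,*
$$
\lim_{M\to\infty}\ \inf_{g\in\mathcal G_r}\operatorname{Err}(g)=\Phi_r(\operatorname{Cov}f)-I_f .
$$

Appendix A proves both propositions.

**Remark 1 (Realization as deblurring).** Let $E$ map $\mathbb R^d$ isometrically onto the zero-sum vectors in $\mathbb R^{d+1}$. For large $a$, the kernel $k(\psi)=\mathbf 1/(d+1)+Ef(\psi)/a$ is positive and has unit sum. Convolving it with a spike of height $a$, placed at a multiple of $d+1$, gives the point-source model with response $ak$. This response has the same nonzero covariance eigenvalues, information, remainder norms, and curvature as $f$. The lower bounds in Section 3.3 therefore hold for convolution with positive unit-sum kernels.

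### 3.3 Optimal posterior error and covariance rank

Under the hypothesis used for UAL, its bound is the best that a Gaussian likelihood can guarantee. All suprema below range over measurement dimensions, priors, and forward models.

**Proposition 3 (Exact optimality under the envelope).** *For every $P\ge1$, $\kappa>0$, and $P\le r\le\infty$,*
$$
\sup_{\text{Assumption 1}}\ \inf_{g\in\mathcal G_r}\operatorname{Err}(g)=\frac{P(P+2)}8\,\kappa^2 .
$$

Bounded curvature limits the number of directions that can carry a large remainder. Define
$$
\mathcal E_r(\kappa)=\sup_{\text{Assumption 2}}\ \inf_{g\in\mathcal G_r}\operatorname{Err}(g),
$$
and set
$$
\gamma=\frac4P,\qquad \beta=\frac4{P+4},\qquad B_P=\frac{P(P+2)\,(1+4/P)^{(P+4)/2}}{12\,\Gamma(1+P/2)^{4/P}},\qquad r_*=\Big(\frac{B_P\kappa^2}{\beta}\Big)^{P/(P+4)}.
$$
The tradeoff curve is $\Psi(\rho)=2/P$ for $1\le\rho\le\infty$. For $0<\rho<1$ it is parametrized by $s\in(0,1)$:
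$$
\begin{gathered}
n_s=\Big(\frac{\gamma}{\gamma s+s^{-\gamma}-1}\Big)^{1/(1+\gamma)},\qquad
\rho=\beta n_s\,\frac{1-s^{1+\gamma}}{1-s^\gamma},\\
\Psi(\rho)=\tfrac12\big[\gamma sn_s+\gamma\rho\log(1/s)+(n_s-\rho)(s^{-\gamma}-1)\big].
\end{gathered}\tag{2}
$$

**Proposition 4 (Sharp tradeoff under bounded curvature).** *Fix $P$. As $\min(\kappa,r)\to\infty$, with $r=\infty$ allowed,*
$$
\mathcal E_r(\kappa)=(1+o(1))\,r_*\,\Psi(r/r_*).
$$
*An augmented likelihood that does not depend on the prior attains the upper bound.*

**Corollary 1 (Rank regimes).** *Fix $P$ and let $\kappa\to\infty$.*

1. *If $r\ge r_*$, then $\mathcal E_r(\kappa)\sim2r_*/P$.*
2. *If $r/r_*\to\rho\in(0,1)$, then $\mathcal E_r(\kappa)/\mathcal E_\infty(\kappa)\to P\Psi(\rho)/2>1$.*
3. *If $r\to\infty$ and $r/r_*\to0$, then $\mathcal E_r(\kappa)\sim\frac12B_P\kappa^2(\beta/r)^{4/P}$.*
4. *If $r$ is fixed and finite, then $\liminf\mathcal E_r(\kappa)/\kappa^2>0$.*

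Appendix A.3 proves Proposition 3, and Appendix B proves Proposition 4 and its corollary. Exact conditional moment matching minimizes the right side of (1), so it also attains the unrestricted optimum. Tuning to the posterior gives no first-order improvement over it in the worst case.

## 4 Examples

**Constants.** Table 1 evaluates the formulas for three nuisance dimensions.

*Table 1: Optimal worst-case posterior error in nats, and the critical rank. The envelope column is exact. The two errors under bounded curvature are asymptotic.*

| $P$ | Envelope, $r\ge P$ | Curvature, $1\ll r\ll r_*$ | Curvature, $r\ge r_*$ | $r_*$ |
|---|---|---|---|---|
| 1 | $3\kappa^2/8$ | $4.64\,\kappa^2/r^4$ | $3.90\,\kappa^{2/5}$ | $1.95\,\kappa^{2/5}$ |
| 2 | $\kappa^2$ | $4\kappa^2/r^2$ | $3\kappa^{2/3}$ | $3\kappa^{2/3}$ |
| 4 | $3\kappa^2$ | $4\kappa^2/r$ | $2\sqrt2\,\kappa$ | $4\sqrt2\,\kappa$ |

**Uncertain shift.** Our sharp constants use a large field of view, but the order $\kappa^{2P/(P+4)}$ already occurs with that many measurements. Let $\Theta$ apply the standard normal distribution function to each coordinate. For independent uniform signs $x_k$, observe the real and imaginary parts of
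$$
y_k=x_k\exp\big(2\pi\mathrm i\,k\cdot\Theta(\psi)\big)+e_k,\qquad k\in\{1,\dots,n\}^P .
$$

**Proposition 5 (No gain over the prior).** *Fix $P$. This model has $m=2n^P$ and satisfies Assumption 2 with $\kappa^{2P/(P+4)}=O(m)$. There is $c>0$ such that, for large $n$, every $g\in\mathcal G_\infty$ has $\operatorname{Err}(g)\ge I(x;y)\ge cm$.*

Returning the prior has error exactly $I(x;y)$. In this model, no Gaussian likelihood achieves a smaller error than discarding the measurement. Appendix C gives the proof.

## 5 Conclusion and limitations

The UAL bound cannot be improved by any Gaussian likelihood under its remainder envelope. Under bounded curvature, growing covariance rank improves its order, down to an explicit floor that only a non-Gaussian likelihood can pass.

These are worst-case statements for Gaussian nuisance parameters and noise. The extremal kernels are constructed, and a particular physical kernel may allow much smaller error. Proposition 4 holds for fixed $P$ and gives no rate for its $o(1)$ term. The results concern the posterior targeted by a likelihood and do not include the error of a diffusion sampler.

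## References

- F. Berezin. Covariant and contravariant symbols of operators. *Math. USSR Izvestija*, 1972.
- N. Cvetković, H. C. Lie, H. Bansal, and K. Veroy. Choosing observation operators to mitigate model error in Bayesian inverse problems. arXiv:2301.04863, 2023.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- J. Kaipio and E. Somersalo. Statistical inverse problems: discretization, model reduction and inverse crimes. *J. Comput. Appl. Math.*, 2007.
- A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory*, 1996.
- P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.*, 1983.
- N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai. On information rates for mismatched decoders. *IEEE Trans. Inf. Theory*, 1994.
- A. Perry, J. Weed, A. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*, 2019.
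- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez. Information-theoretic foundations of mismatched decoding. arXiv:2003.11694, 2020.
- F. Schneider and T. Helin. Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434, 2026.
- M. Seeger, S. Kakade, and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory*, 2008.
- W. Shangguan and V. K. Goyal. Diffusion posterior sampling with uncertain forward models. arXiv:2610.29102, 2026.
- A. Stuart and A. Teckentrup. Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. *Math. Comp.*, 2018.
- S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inf. Theory*, 1990.

## A Likelihood error, posterior error, and the remainder envelope

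We first prove the upper bound and the point-source limit. We then apply the limit to a remainder spread over many weak directions.

### A.1 Augmented likelihood

*Proof of Proposition 1.* Compare two joint laws of $(\psi,y)$ with the same law of $\psi$ and conditionals $\mathcal N(f_x(\psi),I)$ and $\mathcal N(f_x(0)+J_x\psi,I+D)$. By the Gaussian KL formula, their divergence is the stated bound. Their measurement marginals are $p(\cdot\mid x)$ and $g_x$, so data processing finishes the proof. ∎

### A.2 Point-source limit

*Proof of Proposition 2.* Let $\mu=\mathbb Ef$ and $C=\operatorname{Cov}f$, with eigenvalues $\lambda_i$. Write $[C]_r$ for the truncation to the $r$ leading eigenvalues.

For the upper bound, let $g_x$ be $\mathcal N(\mu,I+[C]_r)$ in block $x$ and independent standard Gaussian elsewhere. The entropy of $f(\psi)+e_1$ exceeds that of $e_1$ by $I_f$. The likelihood divergence is therefore $\Phi_r(C)-I_f$, and (1) applies.

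For the lower bound, fix $g\in\mathcal G_r$. All estimates below are uniform in $g$, with constants depending only on $f$ and $r$.

**Reduction to a gain bound.** Expectations and $L^p$ norms in the rest of this proof use $Q=\mathcal N(0,I_{Md})$. Brackets $\langle\cdot\rangle$ denote the average over $x\in\{1,\dots,M\}$.

Let $L_x$ be the density of $p(\cdot\mid x)$ relative to $Q$. It depends only on $y_x$. The $L_x$ are positive and i.i.d. with mean one, and they have finite variance because $f$ is bounded. The chain rule gives
$$
K:=\mathbb E[L_x\log L_x]=\tfrac12(\|\mu\|^2+\operatorname{tr}C)-I_f .
$$
Moreover $I(x;y)=K-\mathbb E[\langle L\rangle\log\langle L\rangle]=K-o(1)$, since the subtracted term lies between $0$ and $\operatorname{Var}\langle L\rangle$.

Put $w_x=g_x/\langle g\rangle$ and $G=\mathbb E\langle L\log w\rangle$. Then $\operatorname{Err}(g)=I(x;y)-G$, so it suffices to show
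$$
G\le\tfrac12\|\mu\|^2+\tfrac12\sum_{i\le r}\big[\lambda_i-\log(1+\lambda_i)\big]+o(1).\tag{3}
$$
We may assume $G\ge0$.

**Control of the log likelihoods.** We use the elementary inequality
$$
a\log b\le a\log a-a+b\qquad(a,b>0).\tag{4}
$$
Taking $a=L_x$ and $b=\max(w_x,1)$, and using $\langle w\rangle=1$, gives $\mathbb E\langle L(\log w)_+\rangle\le K+1$. Since $G\ge0$, it follows that $\mathbb E\langle L|\log w|\rangle\le2(K+1)$.

Gaussian hypercontractivity states that a polynomial $p$ of degree at most two satisfies $\|p\|_b\le(b-1)\|p\|_2$ for $b\ge2$, in every dimension (Janson, 1997, Theorem 5.10). Interpolating between $L^1$ and $L^4$ gives $\|p\|_2\le9\|p\|_1$.

Choose $c>0$ with $Q(L_x<c)\le1/648$. Apply the last inequality to $p=\log g_x-\log g_{x'}=\log w_x-\log w_{x'}$. The event $\min(L_x,L_{x'})<c$ has probability at most $18^{-2}$, so Cauchy–Schwarz on this event gives
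$$
\|p\|_2\le\frac9c\,\mathbb E\big[L_x|\log w_x|+L_{x'}|\log w_{x'}|\big]+\tfrac12\|p\|_2 .
$$
Averaging over $x,x'$ shows that the quadratics $h_x=\log g_x-\langle\log g\rangle$ satisfy
$$
\langle\|h_x\|_2\rangle\le72(K+1)/c .\tag{5}
$$

**A Gaussian comparison model.** If $r=\infty$, set $\Pi_x=I_d$. Otherwise, put $A_x=(\alpha(x)S_0)^{-1}-S(x)^{-1}$. This matrix has rank at most $r$ and satisfies $0\preceq A_x\preceq I$. Write $A^{[x]}$ for the $x$th diagonal block of a matrix $A$, and let $\Pi_x$ project orthogonally onto the range of $A_x^{[x]}$.

Let $T_x$ be the density of $\mathcal N(\mu,I+\Pi_xC\Pi_x)$ relative to $\mathcal N(0,I_d)$, evaluated at $y_x$. Define
$$
F=\log\langle e^{h}\rangle,\qquad \Delta=\langle T\log T-T+1\rangle,\qquad \zeta=\min\{1,\langle L\rangle/\langle T\rangle\}.
$$
Then $\log w_x=h_x-F$ and $\Delta\ge0$. Also $F\ge0$ by Jensen's inequality, because $\langle h\rangle=0$. Inequality (4) gives $\langle Th\rangle-\langle T\rangle F\le\Delta$, and hence
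$$
\langle L\rangle F\ge\zeta\langle T\rangle F\ge\zeta\langle Th\rangle-\Delta .
$$
Substitution into $G=\mathbb E[\langle Lh\rangle-\langle L\rangle F]$ yields
$$
G\le\mathbb E\Delta+\mathbb E\big[(1-\zeta)\langle Th\rangle\big]+\mathbb E\langle(L-T)h\rangle .\tag{6}
$$

The first term is an average of Gaussian divergences. The matrix $\Pi_xC\Pi_x$ has at most $r$ nonzero eigenvalues, and its $i$th eigenvalue is at most $\lambda_i$. Since $t-\log(1+t)$ increases on $[0,\infty)$, $\mathbb E\Delta$ is at most the main term of (3).

For the second term, fix $a>1$ with $(a-1)\|C\|_{\rm op}<1$. Gaussian integration bounds $\|T_x\|_a$ uniformly over projections. The $T_x$ are independent with mean one, so the weak law for uniformly integrable arrays gives $\zeta\to1$ in probability. Choose $b$ with $1/a+2/b=1$. Hölder's inequality bounds the second term by
$$
\max_x\|T_x\|_a\,\|1-\zeta\|_b\,\langle\|h_x\|_b\rangle ,
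$$
which is $o(1)$ by hypercontractivity and (5).

**The unmatched moments.** The laws $L_xQ$ and $T_xQ$ have the same mean. Their covariances differ only in block $x$, by $E_x=C-\Pi_xC\Pi_x$, and $\|E_x\|_F\le\|C\|_F$. The third term of (6) is thus $\frac12\langle\operatorname{tr}(H_x^{[x]}E_x)\rangle$, where $H_x$ is the Hessian of $h_x$. It vanishes for $r=\infty$. For finite $r$,
$$
H_x=A_x-\langle A\rangle+\theta_xS_0^{-1},\qquad \theta_x=\langle1/\alpha\rangle-1/\alpha(x)\in[-1,1].
$$
The matrix $A_x$ contributes zero by the choice of $\Pi_x$. The matrix $\langle A\rangle$ contributes $O(r/M)$, because its diagonal blocks are positive semidefinite with total trace at most $r$.

For the last summand, $\operatorname{Var}h_x\ge\frac12\|H_x\|_F^2$ gives
$$
|\theta_x|\,\|S_0^{-1}\|_F\le\sqrt2\,\|h_x\|_2+2\sqrt r .
$$
By (5), the indices with $\|(S_0^{-1})^{[x]}\|_F\le M^{-1/4}\|S_0^{-1}\|_F$ contribute $O(M^{-1/4})$. There are at most $\sqrt M$ other indices. Each has $|\theta_x|\,\|(S_0^{-1})^{[x]}\|_F\le\sqrt d$, so together they contribute $O(M^{-1/2})$. This proves (3). ∎

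### A.3 Optimality under the envelope

*Proof of Proposition 3.* The upper bound is the UAL bound. It follows from (1), Proposition 1 with $D=0$, and $\mathbb E\|\psi\|^4=P(P+2)$. It suffices to prove the lower bound for $r=\infty$.

Fix $\delta>0$. Using thin spherical shells, choose finitely many smooth radial functions $0\le\chi_j\le1$ with disjoint compact supports such that $z_j=\frac\kappa2\|\psi\|^2\chi_j$ satisfies
$$
\mathbb Ez_j^2\le\delta,\qquad \sum_j\mathbb Ez_j^2\ge\tfrac14P(P+2)\kappa^2-\delta .
$$
The matrix $\mathbb E[zz^{\mathsf T}]$ is diagonal and at most $\delta I$, so $\|\mathbb Ez\|^2\le\delta$. Hence $C_z=\operatorname{Cov}z$ satisfies $C_z\preceq\delta I$ and $\operatorname{tr}C_z\ge\frac14P(P+2)\kappa^2-2\delta$.

Let $0\le\chi\le1$ be smooth, radial, compactly supported, and equal to one on the ball of radius $2/\kappa$. Define the bounded response
$$
f=(a_s,z),\qquad a_s(\psi)=s\,\chi(\psi/s)\,\psi .
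$$
For $\|\psi\|\le2s/\kappa$, its remainder is $(0,z)$. For large $s$, the function $z$ vanishes outside this ball, and the remainder there has norm at most $s\|\psi\|\le\kappa\|\psi\|^2/2$. Assumption 1 therefore holds.

Let $Y_1,Y_2$ be the noisy observations of $a_s$ and $z$. The Gaussian maximum-entropy bound and the variational bound on conditional information give
$$
I_f=I(\psi;Y_1)+I(\psi;Y_2\mid Y_1)\le\tfrac12\log\det(I+\operatorname{Cov}a_s)+\tfrac12\mathbb E\|z(\psi)-z(Y_1/s)\|^2 .
$$
The last term tends to zero as $s\to\infty$, because $Y_1/s\to\psi$ and $z$ is bounded and continuous. Since $a_s$ is odd and $z$ is even, $\operatorname{Cov}f$ is block diagonal. Thus
$$
\Phi_\infty(\operatorname{Cov}f)-I_f\ge\tfrac12\log\det(I+C_z)-o(1)\ge\frac{\operatorname{tr}C_z}{2(1+\delta)}-o(1).
$$
Apply Proposition 2, then let $s\to\infty$ and $\delta\to0$. ∎

## B Bounded-curvature analysis

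Bounded curvature asymptotically imposes one constraint on a covariance profile, namely
$$
b(\lambda):=\int_0^\infty u^\gamma\lambda(u)\,du\le B_P\kappa^2 .
$$
We prove the necessary and sufficient forms of this statement and then maximize $\Phi_r$ under the constraint.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_P)$, and put $\varphi=\varphi_1$ and $\nu=\varphi_{1+\gamma}$. Define
$$
c_P=\frac1{(4\pi)^{P/2}\,\Gamma(1+P/2)},\qquad A_P=\frac{P(P+2)}3\,c_P^\gamma,\qquad u(t,\omega)=\frac{c_P\|\omega\|^P}{\nu(t)} .
$$
The constant $c_P$ is the volume of the unit ball divided by $(2\pi)^P$. Therefore $u$ maps the measure $d\mathfrak m=dt\,d\omega/(2\pi)^P$ on $\mathbb R^{2P}$ to Lebesgue measure on $(0,\infty)$. Direct calculation gives
$$
A_P\,\varphi=B_P\,\nu^{1+\gamma},\qquad \operatorname*{avg}_{\|v\|=1}(v\cdot\omega)^4=\frac{3\|\omega\|^4}{P(P+2)} .\tag{7}
$$

### B.1 The spectral constraint

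**Proposition 6 (Spectrum outside a fixed number of directions).** *For each $\varepsilon>0$ there is $N=N(P,\varepsilon)$ with the following property. If $f$ has curvature at most $\kappa$, there is a subspace $V$ of dimension at most $N$, containing $f(0)$ and the range of $Df(0)$, such that the projection $\tilde f$ of $f$ onto $V^\perp$ satisfies*
$$
b(\lambda_{\tilde C})\le(1+\varepsilon)B_P\kappa^2,\qquad \tilde C=\mathbb E[\tilde f\tilde f^{\mathsf T}].
$$

*Proof.* Take a finite set $Z\subset\mathbb R^P$ containing $0$, and let $V$ be spanned by the values and first derivatives of $f$ on $Z$. Then $\dim V\le(P+1)|Z|$. Put $\delta(s)=\operatorname{dist}(s,Z)\le\|s\|$. Taylor's theorem, applied to each unit linear functional of $\tilde f$, gives
$$
\|\tilde f\|\le\kappa\delta^2/2,\qquad\|\partial_v\tilde f\|\le\kappa\delta,\qquad\|\partial_v^2\tilde f\|\le\kappa .
$$

Write the singular value decomposition $\sqrt\varphi\,\tilde f=\sum_i\sqrt{\lambda_i}\,\xi_iq_i$. Here the $\lambda_i$ are the nonzero eigenvalues of $\tilde C$, the $\xi_i$ are orthonormal in $L^2(\mathbb R^P)$, and the $q_i$ are orthonormal vectors. For $\eta>0$, define
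$$
\mathcal W\xi(t,\omega)=\int\sqrt{\varphi_\eta(s-t)}\,e^{-\mathrm i\omega\cdot s}\,\xi(s)\,ds .
$$
The function $\sum_{i\le k}|\mathcal W\xi_i|^2$ is at most one by Bessel's inequality, and its $\mathfrak m$-integral is $k$ by Plancherel's identity. Among nonnegative functions with these properties, the indicator of $\{u\le k\}$ has the smallest integral against $u^\gamma$, namely $\int_0^ku^\gamma du$. Summing these bounds with weights $\lambda_k-\lambda_{k+1}$ gives
$$
b(\lambda_{\tilde C})\le\int u^\gamma\,\|\mathcal W(\sqrt\varphi\tilde f)\|^2\,d\mathfrak m .
$$

Put $a_t(s)=\sqrt{\varphi_\eta(s-t)\varphi(s)}$. By (7) and Plancherel's identity, the right side equals
$$
A_P\operatorname*{avg}_{\|v\|=1}\iint\nu(t)^{-\gamma}\|\partial_v^2(a_t\tilde f)\|^2\,ds\,dt .
$$
The product rule bounds this by
$$
A_P\kappa^2\iint\nu(t)^{-\gamma}\Big(a_t+2\delta\|\nabla a_t\|+\tfrac12\delta^2\|\nabla^2a_t\|_{\rm op}\Big)^2ds\,dt .
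$$
For fixed $\eta$, the integrand is at most a polynomial times $e^{\beta\|t\|^2/2}\varphi_\eta(s-t)\varphi(s)$, uniformly in $Z$. This is integrable when $\beta(1+\eta)<1$.

Let $Z$ increase to a dense set. By dominated convergence, the bound tends to $A_P\kappa^2\int\nu^{-\gamma}\varphi_{1+\eta}$. As $\eta\to0$, this tends to $B_P\kappa^2$ by (7). We can thus choose $\eta$ and then $Z$ depending only on $P$ and $\varepsilon$. ∎

### B.2 Responses with a prescribed spectrum

**Proposition 7 (Realization of a profile).** *Let $\lambda$ be a profile with bounded support that is constant and positive near zero, and let $\varepsilon>0$. For all large real $n$ there is a smooth finite-dimensional response $f_n$, supported in a bounded set independent of $n$, such that*
$$
\lambda_{\operatorname{Cov}f_n}(u)\ge\lambda(u/n)\quad(u>0),\qquad \sup_{\psi,\,\|v\|=1}\|\partial_v^2f_n\|^2\le(1+\varepsilon)\frac{n^{1+\gamma}b(\lambda)}{B_P}.
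$$

*Proof.* Fix $\delta>0$ with $(1+\delta)^{2+\gamma}<1+\varepsilon$. Using a fine grid in a large ball, choose finitely many disjoint closed cubes $Q_j$, with centers $t_j$ and side slightly larger than some $h>0$, such that
$$
h^P\sum_j\nu(t_j)>\frac1{1+\delta},\qquad \varphi(t_j)\le(1+\delta)\varphi\ \text{ on }Q_j .
$$
Choose smooth $\chi_j$ supported in $Q_j$ with $\sum_{z\in h\mathbb Z^P}\chi_j(\cdot+z)^2=1$. Such a function is obtained by normalizing a bump that is positive on the concentric closed cube of side $h$.

For $\omega\in(2\pi/h)\mathbb Z^P$, put
$$
\xi_{j,\omega}(\psi)=\frac{\chi_j(\psi)}{\sqrt{h^P\varphi(\psi)}}\big[\cos(\omega\cdot\psi)+\sin(\omega\cdot\psi)\big].
$$
Periodization and the disjoint supports show that these functions are orthonormal in $L^2(\varphi)$. Set $n'=(1+\delta)n$ and $\lambda_{j,\omega}=\lambda(u(t_j,\omega)/n')$. Let $f_n$ have the finitely many nonzero coordinates $\sqrt{\lambda_{j,\omega}}\,\xi_{j,\omega}$.

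**Spectrum.** The second-moment matrix is $\operatorname{diag}(\lambda_{j,\omega})$. Centering subtracts a matrix of rank at most one, so the $i$th covariance eigenvalue is at least the $(i+1)$th diagonal entry in decreasing order.

As $U\to\infty$, lattice counting gives $(1+o(1))Uh^P\sum_j\nu(t_j)$ pairs with $u(t_j,\omega)\le U$. Hence there is $U_0$, independent of $n$, such that for $U\ge U_0$ at least $U+2$ pairs have $u(t_j,\omega)\le(1+\delta)U$. Each of these has $\lambda_{j,\omega}\ge\lambda(U/n)$, which proves the spectral bound at $U\ge U_0$. For large $n$, the profile is constant on $(0,U_0/n]$, so monotonicity covers $U<U_0$.

**Curvature.** On $Q_j$, consider first the terms of $\partial_v^2f_n$ in which both derivatives fall on the trigonometric factor. The squares of that factor at $\omega$ and $-\omega$ sum to two. These terms therefore have squared norm at most
$$
\varphi(\psi)^{-1}h^{-P}\sum_\omega\lambda_{j,\omega}(v\cdot\omega)^4 .
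$$
After rescaling $\omega$ by $n^{1/P}$, the sum is a Riemann sum. By (7), uniformly in unit $v$,
$$
h^{-P}\sum_\omega\lambda_{j,\omega}(v\cdot\omega)^4\sim\frac{\nu(t_j)^{1+\gamma}}{A_P}\int_0^\infty u^\gamma\lambda(u/n')\,du=\frac{\varphi(t_j)\,(n')^{1+\gamma}b(\lambda)}{B_P}.
$$
The remaining terms have squared norm $O\big(\sum_\omega\lambda_{j,\omega}(1+\|\omega\|^2)\big)=O(n^{1+\gamma/2})$. The squared curvature is thus at most $(1+o(1))(1+\delta)^{2+\gamma}n^{1+\gamma}b(\lambda)/B_P$. ∎

### B.3 The extremal profile

Let $\Omega(r,b)$ be the supremum of $\Phi_r(\lambda)$ over profiles with $b(\lambda)\le b$. Rescaling $u$ gives $\Omega(tr,t^{1+\gamma}b)=t\,\Omega(r,b)$. Concavity gives $\Omega(r,tb)\le t\,\Omega(r,b)$ for $t\ge1$. Together with monotonicity in $r$, these imply
$$
\Omega(r,b)\le\Omega(tr,b)\le t^{-\gamma}\Omega(r,b)\qquad(0<t\le1).\tag{8}
$$

**Proposition 8 (Rank-constrained water-filling).** *For $0<\rho\le\infty$, we have $\Omega(\rho,\beta)=\Psi(\rho)$, and hence $\Omega(r,B_P\kappa^2)=r_*\Psi(r/r_*)$. The function $\Psi$ is continuous, exceeds $2/P$ on $(0,1)$, and satisfies $\Psi(\rho)\sim\frac12\beta(\beta/\rho)^\gamma$ as $\rho\to0$.*

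*Proof.* Suppose first that $\rho\ge1$. The profile $\lambda^*=(u^{-\gamma}-1)_+$ has $b(\lambda^*)=\beta$ and maximizes the integrand of $2\Phi_1(\lambda)-b(\lambda)$ pointwise. Every feasible $\lambda$ thus has
$$
\Phi_\rho(\lambda)\le\Phi_1(\lambda)\le\Phi_1(\lambda^*)=\Phi_\rho(\lambda^*)=\gamma/2 .
$$
For $\rho<1$, the same profile has $\Phi_\rho(\lambda^*)>\gamma/2=2/P$.

In (2), $\rho$ is continuous and positive in $s$, with limits $0$ and $1$ at the endpoints. Given $\rho\in(0,1)$, choose a corresponding $s$, write $n=n_s$, and define
$$
\lambda^*(u)=\big[\min(u/n,s)^{-\gamma}-1\big]\mathbf 1_{\{u<n\}},\qquad 
\pi(u)=\min\Big\{1,\frac{(1-(u/n)^\gamma)_+}{1-s^\gamma}\Big\}.
$$
Integration gives $b(\lambda^*)=\beta$ and $\int\pi=\rho$. In particular, $ns<\rho<n$.

For any feasible profile, $\lambda-\log(1+\lambda)$ is nonincreasing in $u$. Since $0\le\pi\le1$ and $\int\pi=\rho$,
$$
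2\Phi_\rho(\lambda)\le\int\big[\pi\log(1+\lambda)+(1-\pi)\lambda\big]\,du .
$$
Equality holds at $\lambda^*$, which is constant on $(ns,n)$. For each $u$, the value $\lambda^*(u)$ maximizes the concave function
$$
z\mapsto\pi(u)\log(1+z)+(1-\pi(u))z-(u/n)^\gamma z\qquad(z\ge0).
$$
Indeed, its derivative at $\lambda^*(u)$ is zero for $u<n$ and nonpositive for $u\ge n$. Thus $\lambda^*$ is optimal, and evaluating $\Phi_\rho(\lambda^*)$ gives (2). This also shows that (2) defines a single-valued function.

Continuity follows from (8). Finally, $\rho\to0$ forces $s\to0$. Then $\rho\sim\beta n$ and $s^{-\gamma}\sim\gamma n^{-1-\gamma}$, so (2) gives $\Psi(\rho)\sim\frac12\beta n^{-\gamma}$. ∎

### B.4 Matching posterior bounds

We need one information estimate. If $\mathbb R^P$ is partitioned into $k$ cells whose images under $f$ have diameter at most one, conditioning on the cell gives
$$
I_f\le\log k+\tfrac12 .\tag{9}
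$$

*Proof of Proposition 4.* Since $\Omega(r,B_P\kappa^2)\ge2r_*/P$, terms of order $\log\kappa$ are negligible throughout.

**Upper bound.** Fix $\varepsilon>0$ and apply Proposition 6 to each $f_x$. Let $\Pi$ project onto $V$, so that $(I-\Pi)R_x=\tilde f$. For $r>N$, take
$$
D=\Pi C_R\Pi+[\tilde C]_{r-N},
$$
choosing eigenspaces measurably in $x$. The matrix $J_xJ_x^{\mathsf T}+D$ has rank at most $r$, and $D$ is block diagonal on $V\oplus V^\perp$. Proposition 1 and (1) give
$$
\operatorname{Err}(g)\le\tfrac N2\log\big(1+\tfrac14P(P+2)\kappa^2\big)+\Omega\big(r-N,(1+\varepsilon)B_P\kappa^2\big).
$$
By concavity and (8), the last term is at most $(1+\varepsilon)(1-N/r)^{-\gamma}\Omega(r,B_P\kappa^2)$. Let $\min(\kappa,r)\to\infty$ and then $\varepsilon\to0$.

**Lower bound.** Suppose $f$ has curvature at most $\kappa$ and vanishes outside a fixed bounded set. It is then $O(\kappa)$-Lipschitz, so (9) gives $I_f=O(\log\kappa)$. Proposition 2, applied separately for each $(\kappa,r)$, gives
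$$
\mathcal E_r(\kappa)\ge\Phi_r(\operatorname{Cov}f)-O(\log\kappa).
$$
By passing to subsequences, we may assume $r/r_*\to\rho\in[0,\infty]$.

If $\rho>0$, let $\lambda=\min(\lambda^*,H)$, where $\lambda^*$ is the optimizer for $\rho$ and $H>0$ is fixed. Apply Proposition 7 with $n=r_*$. The response $f=f_n/\sqrt{1+\varepsilon}$ has curvature at most $\kappa$, and
$$
\Phi_r(\operatorname{Cov}f)\ge\frac{r_*\Phi_{r/r_*}(\lambda)}{1+\varepsilon}=\frac{r_*\big(\Phi_\rho(\lambda)+o(1)\big)}{1+\varepsilon}.
$$
Let $H\to\infty$ and $\varepsilon\to0$, and use the continuity of $\Psi$.

If $\rho=0$, apply Proposition 7 with $\lambda=\mathbf 1_{(0,1)}$ and $n=r/\beta\to\infty$. Set
$$
f=\sqrt\theta\,f_n,\qquad\theta=\frac{(1+\gamma)B_P\kappa^2}{(1+\varepsilon)n^{1+\gamma}} .
$$
The curvature is at most $\kappa$, and
$$
\Phi_r(\operatorname{Cov}f)\ge\tfrac12(n-r)\theta=\frac{B_P\kappa^2(\beta/r)^\gamma}{2(1+\varepsilon)} .
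$$
As $\varepsilon\to0$, this matches the asymptotics of $r_*\Psi(r/r_*)$ in Proposition 8. ∎

*Proof of Corollary 1.* Parts 1–3 follow from Propositions 4 and 8. For part 4, Proposition 4 supplies a fixed $r_0\ge r$ such that
$$
\mathcal E_r(\kappa)\ge\mathcal E_{r_0}(\kappa)\ge\tfrac12r_*\Psi(r_0/r_*)
$$
for all large $\kappa$. The right side is asymptotic to $\frac14B_P\kappa^2(\beta/r_0)^\gamma$. ∎

## C The uncertain-shift model

In this model the first two measurement moments do not depend on the signal, although the measurement is informative.

*Proof of Proposition 5.* The first two derivatives of $\Theta$ are bounded. Each coordinate of the response therefore has second derivatives of size $O(n^2)$, which gives $\kappa=O(n^{2+P/2})$.

The vector $\Theta(\psi)$ is uniform on $[0,1]^P$. Orthogonality of characters gives
$$
\mathbb E[y_k\mid x]=0,\qquad \mathbb E[y_ky_l\mid x]=0,\qquad \mathbb E[y_k\overline{y_l}\mid x]=3\cdot\mathbf 1_{\{k=l\}} .
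$$
Let $x'$ be an independent copy of $x$. Since each $\log g_x$ is quadratic,
$$
\mathbb E\log g_x(y)=\mathbb E\log g_{x'}(y)\le\mathbb E_y\log\mathbb E_{x'}g_{x'}(y).
$$
It follows that
$$
\operatorname{Err}(g)=I(x;y)-\mathbb E\log\frac{g_x(y)}{\mathbb E_{x'}g_{x'}(y)}\ge I(x;y).
$$

Given $\psi$, the measurements form $n^P$ independent binary Gaussian channels of unit amplitude. Hence $I(x;y\mid\psi)=c_0n^P$ for an absolute constant $c_0>0$. As a function of $\Theta\in[0,1]^P$, the response is $O(n^{1+P/2})$-Lipschitz, so (9) gives $I(\psi;y\mid x)=O(\log n)$. The chain rule yields
$$
I(x;y)\ge I(x;y\mid\psi)-I(\psi;y\mid x)\ge c_0n^P-O(\log n).
$$
∎
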